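# Controllability of Odd Uniform Hypergraphs: A Rank Condition for Unpaired Hypergraphs and Undecidability in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the tensor dynamics of a $k$-uniform hypergraph with inputs at nodes, Chen, Surana, Bloch and Rajapakse characterized strong controllability by a Kalman-type rank condition when $k$ is even. They left odd $k$ open. We prove the same characterization under a weaker combinatorial hypothesis, which can be checked in polynomial time. It holds for every even $k$. For odd $k$ it holds for $k$-partite hypergraphs, for hypergraphs in which no two hyperedges share $k-1$ nodes, and whenever the control nodes meet every hyperedge. We then show that no computable criterion covers all odd uniform hypergraphs. For each odd $k\ge3$, strong controllability is undecidable for undirected, unweighted hypergraphs with $k-1$ control nodes, and the minimum number of control nodes (MCN) is not computable.

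## I. Introduction

Interactions in biological and social networks often involve several agents at once, and hypergraphs record such interactions directly. A basic question about such a network is whether inputs at a few nodes can drive the whole state, and how few nodes suffice.

Chen *et al.* [1] studied this question for the dynamics generated by the adjacency tensor of a $k$-uniform hypergraph. Using the theorem of Jurdjevic and Kupka [2] on drifts of odd degree, they showed that a rank condition is equivalent to strong controllability when $k$ is even. For odd $k$ they obtained accessibility. The same division appears in later work. Agrachev's generalized Kalman test [3] concerns drifts of odd degree. The structural theory of Pickard *et al.* [4] gives controllability in odd degree and strong accessibility in even degree.

For drifts of even degree there are local results for particular classes [5], [6]. Beauchard and Pozzoli [7] give a sufficient condition for small-time global controllability, which requires that one can move in both directions along certain quadratic brackets. On the negative side, Sontag [8] and Kawski [9] proved NP-hardness results for nonlinear controllability. Hardness for general polynomial systems does not settle the question for hypergraphs. The drift of an unweighted hypergraph is a gradient, is affine in each variable, and has all coefficients equal to 0 or 1.

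The contributions of this paper are as follows:

- We prove that the rank condition characterizes strong controllability for every *unpaired* hypergraph and control set, with arbitrary real weights and $k$ of either parity (Theorem 1). This contains the criterion of [1].
- We determine the MCN of odd uniform hyperchains, hyperrings, hyperstars and complete hypergraphs, and with high probability that of dense random hypergraphs (Propositions 1 and 2).
- For every odd $k\ge3$, we prove that strong controllability of unweighted $k$-uniform hypergraphs is undecidable, and that no algorithm distinguishes MCN $k-1$ from MCN at least $n^{1-\varepsilon}$ (Theorem 2).

Section II fixes the model and collects the control-theoretic tools. Section III proves the positive results, and Section IV proves undecidability. Section V gives two examples. Sections VI and VII discuss the scope of the results and conclude.

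## II. Preliminaries

### A. Uniform Hypergraph Dynamics

Let $\mathsf G$ be a $k$-uniform hypergraph on $\{1,\dots,n\}$, with $k\geq 2$ and nonzero real weights $\omega_e$. It is *unweighted* if every $\omega_e=1$. Its adjacency tensor $\mathsf A$ has the entry $\omega_e/(k-1)!$ at each ordering of a hyperedge $e$, and zeros elsewhere.

*Definition 1 ([1]):* The dynamics of $\mathsf G$ with a set $S$ of control nodes is
$$
\dot x=f(x)+\sum_{i\in S}u_i\mathbf e_i,\qquad f(x)=\mathsf Ax^{k-1}=\nabla\sum_e\omega_e\prod_{i\in e}x_i. \tag{1}
$$
It is *strongly controllable* if every state can be steered to every state in every prescribed positive time. The *MCN* is the least size of a set $S$ with this property.

Controls are piecewise continuous, with no prescribed bound on their size.

*Definition 2 ([1]):* Let $\mathscr C_0=\operatorname{span}\{\mathbf e_i:i\in S\}$ and
$$
\mathscr C_{q+1}=\mathscr C_q+\operatorname{span}\{\mathsf Av_1\cdots v_{k-1}:v_l\in\mathscr C_q\}.
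$$
The *rank condition* states that $\mathscr C=\bigcup_q\mathscr C_q$ equals $\mathbb R^n$.

By polarization, $\mathscr C_{q+1}=\mathscr C_q+\operatorname{span}f(\mathscr C_q)$. Trajectories from the origin stay in $\mathscr C$, so the rank condition is always necessary for controllability. Bracketing $f$ with constant fields $v_1,\dots,v_{k-1}$ gives a nonzero multiple of $\mathsf Av_1\cdots v_{k-1}$. Hence the rank condition implies that the Lie algebra of (1) has full rank everywhere.

### B. Fast Transitions

The tools in this subsection are versions of the enlargement technique of [2]; see also [3] and [7, Section 2].

*Definition 3:* For a smooth control-affine system, write $x\rightsquigarrow y$ if trajectories from $x$ end arbitrarily close to $y$ in arbitrarily short time. A vector $v$ is *fast* if $x\rightsquigarrow x+tv$ for all $x$ and all $t\ge0$. A node $i$ of (1) is *free* if $\pm\mathbf e_i$ are fast.

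By continuous dependence on initial data, $\rightsquigarrow$ is transitive. More generally, $x\rightsquigarrow y$ if $y$ is a limit of endpoints of concatenations, starting at $x$, of such transitions and of trajectories whose total duration tends to zero. Thus the fast vectors form a closed convex cone. Large inputs show that the flow of an input field, in either direction, gives a transition $\rightsquigarrow$.

*Lemma 1:* Suppose that the drift $f$ is a homogeneous polynomial field of degree $k-1$, and let $V$ be a subspace of fast vectors.

(a) The vector $f(v)$ is fast for every $v\in V$.

(b) For (1), adding a basis of $V$ as input fields does not change $\rightsquigarrow$.

(c) For (1), if $\mathbf e_i,v_1,\dots,v_{k-2}\in V$, then $\pm\mathsf A\mathbf e_iv_1\cdots v_{k-2}$ are fast.

*Proof:* (a) Translate $x$ by $\lambda v$, follow the drift for time $t\lambda^{1-k}$, and translate back. The endpoint tends to $x+tf(v)$ as $\lambda\to\infty$.

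(b) Approximate the primitives of the added inputs uniformly by step functions. This approximates a trajectory of the enlarged system by translations in $V$ and trajectories of (1), with the same total duration.

(c) Since $f$ is affine in $x_i$, we have $f(v+s\mathbf e_i)=f(v)+s(k-1)\mathsf A\mathbf e_iv^{k-2}$. Apply (a), divide by $|s|$, let $s\to\pm\infty$, and polarize. ∎

Part (c) gives a *forcing rule*, analogous to zero forcing on graphs [10]. If $T$ consists of $k-1$ free nodes, and all but one of the nodes completing $T$ to a hyperedge are free, then the remaining one is free.

*Lemma 2:* The system (1) is strongly controllable in each of the following cases:

(a) $x\rightsquigarrow y$ for all $x,y$;

(b) $k$ is odd, and $0\rightsquigarrow y$ for all $y$ in a nonempty open set $O=-O$.

*Proof:* In both cases $\mathscr C$ contains an open set, so the Lie algebra has full rank. Apply Krener's theorem [11] to the reversed system. It states that, for every $\tau>0$, each neighborhood of a point $y$ contains a nonempty open set of states that can be steered to $y$ in time at most $\tau$. Therefore, if $x\rightsquigarrow y$ for all $y$ in an open set, each point of that set is reached exactly from $x$ in arbitrarily short time.

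Since one can wait at the origin, it suffices to connect every state to and from the origin in arbitrarily short time. Case (a) follows.

In case (b), if $x(t)$ is a trajectory, so are $-x(-t)$ and $\lambda x(\lambda^{k-2}t)$ for $\lambda>0$. Fix $y\in O$ and $\tau>0$. The point $-y$ is reached from $0$ in time at most $\tau$, so by reversal some control steers $y$ to $0$ in time at most $\tau$. This control maps a neighborhood of $y$ in $O$ onto a neighborhood of $0$. Hence a neighborhood of $0$ is reachable from $0$ in time at most $2\tau$. Dilations with $\lambda\ge1$ extend this to $\mathbb R^n$, and reversal gives the return trajectories. ∎

## III. Hypergraph Controllability

### A. Controllability of Unpaired Hypergraphs

The drift in (1) contains no squares. However, two nodes that complete the same set of $k-1$ nodes are driven together, and their product can act as a square. The next definition keeps track of this effect.

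*Definition 4:* A coloring of the nodes is *stable* if it has the following two properties.

1. Each control node has a color of its own.
2. If $T\cup\{i\}$ and $T'\cup\{j\}$ are hyperedges, where $|T|=|T'|=k-1$ and $i,j\notin S$, and $T,T'$ carry the same multiset of colors, then $i$ and $j$ have the same color.

A hyperedge is *paired* if it is disjoint from $S$ and contains $k-1$ nodes among which every color occurs an even number of times. We call $(\mathsf G,S)$ *unpaired* if some stable coloring has no paired hyperedge.

This property can be tested in polynomial time. Start with distinct colors, and merge two colors whenever property 2 is violated. Every merger is forced, so fewer than $n$ mergers give the finest stable coloring. Further mergers cannot remove a paired hyperedge, so only this coloring needs to be examined.

*Theorem 1:* Suppose that $(\mathsf G,S)$ is unpaired. For every $k\ge2$ and every choice of weights, the system (1) is strongly controllable if and only if the rank condition holds.

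*Proof:* Fix a stable coloring with no paired hyperedge. Call a subspace *graded* if, with each vector $v$, it contains the restriction $v_c$ of $v$ to each color class $c$. We show by induction that $\mathscr C_q$ is graded and consists of fast vectors. This is true for $q=0$.

Let $\bar f$ be $f$ with its coordinates in $S$ set to zero. For $v\in\mathscr C_q$ and real numbers $s_c$, the vector $v(s)=\sum_cs_cv_c$ lies in $\mathscr C_q$. Expand
$$
\bar f(v(s))=\sum_\mu s^\mu g_\mu(v), \tag{2}
$$
where $\mu$ ranges over multisets of $k-1$ colors. By stability, each $g_\mu(v)$ is supported on one color class. The values of a vector polynomial and its coefficients have the same span. Hence $\mathscr C_{q+1}$ is spanned by $\mathscr C_q$ and the vectors $g_\mu(v)$, and it is graded.

If $g_\mu(v)\ne0$, then $\mu$ is the color multiset of a set $T$ such that $T\cup\{i\}$ is a hyperedge and $i\notin S$. Some color occurs an odd number of times in $\mu$. Indeed, either $T$ contains a control node, whose color occurs once, or the hyperedge is disjoint from $S$ and is not paired. Summing (2) over all signs $s_c=\pm1$ therefore gives
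$$
\sum_s\bar f(v(s))=0 .
$$
Each summand is fast, by Lemma 1(a) and because $f-\bar f$ takes values in $\mathscr C_0$. One summand is $\bar f(v)$, and the others add up to $-\bar f(v)$. Thus $\pm\bar f(v)$ are fast, which completes the induction.

Under the rank condition every vector is fast, and Lemma 2(a) applies. Necessity was noted after Definition 2. ∎

Averaging over sign changes is classical in local controllability [12]. Here the coloring ensures that the sign changes remain available at every stage of the recursion.

*Corollary 1:* The rank condition is equivalent to strong controllability in each of the following cases:

(a) $k$ is even;

(b) $S$ meets every hyperedge;

(c) no two hyperedges share $k-1$ nodes;

(d) no singleton $\{i\}$ with $i\notin S$ is the symmetric difference of a family of hyperedges;

(e) $\mathsf G$ is $k$-partite, that is, its nodes split into $k$ parts that each meet every hyperedge once.

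*Proof:* In (a) and (b) no hyperedge can be paired. In (c), the coloring with all colors distinct is stable and has no paired hyperedge.

For (d), consider the quotient of $\mathbb F_2^n$ by the span of the incidence vectors of the hyperedges. Color each $i\notin S$ by the class of $\mathbf e_i$, and give the control nodes new, distinct colors. If $T\cup\{i\}$ is a hyperedge, the class of $i$ is the sum of the classes in $T$. So the coloring is stable. A paired hyperedge would give some $i\notin S$ the class zero, which (d) excludes.

In (e), a symmetric difference of hyperedges meets all parts with the same parity, so (d) holds. ∎

Case (a) is [1, Corollary 1].

### B. MCN of Special Hypergraphs

As in [1], the hyperedges of a *hyperchain* or *hyperring* are the sets of $k$ consecutive nodes on a line or a cycle. A *hyperstar* has $k-1$ internal nodes, which form a hyperedge with each other node, called a leaf. The values below were proved in [1] for even $k$, and observed there as thresholds for the rank condition when $k$ is odd.

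*Proposition 1:* Let $k\ge3$, and let all weights be 1. The MCN is $k-1$ for a hyperchain with $n\ge k$ and for a hyperring with $n\ge k+2$. It is $n-2$ for a hyperstar with $n>k$, and $n-1$ for a complete hypergraph with $n\ge k$.

*Proof:* If $|S|\le k-2$, then $f$ vanishes on $\mathscr C_0$, so at least $k-1$ control nodes are needed. In a hyperchain, the first $k-1$ nodes force the others.

In a hyperring, number the nodes modulo $n$ and take $S=\{1,\dots,k-1\}$. Lemma 1(c) shows that $\pm(\mathbf e_0+\mathbf e_k)$ are fast. The vector $\mathsf A\mathbf e_2\cdots\mathbf e_{k-1}(\mathbf e_0+\mathbf e_k)$ is a nonzero multiple of $2\mathbf e_1+\mathbf e_{k+1}$, so node $k+1$ is free. The set $\{2,\dots,k-1,k+1\}$ forces node $k$, and consecutive sets then force the rest.

If $i,j$ are uncontrolled leaves of a hyperstar, or uncontrolled nodes of a complete hypergraph, then $\{x_i=x_j\}$ is invariant. If they are uncontrolled internal nodes of a hyperstar, then $\{x_i=x_j=0\}$ is invariant. This gives the remaining lower bounds. Forcing attains them, where in the hyperstar we leave out one internal node and one leaf. ∎

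*Proposition 2:* Fix $k\ge3$ and $0<p<1$, and include each $k$-set independently with probability $p$ and weight 1. With probability tending to 1 as $n\to\infty$, the hypergraph is strongly controllable from every set of $k-1$ nodes.

*Proof:* Write $S=T\cup\{i\}$ with $|T|=k-2$. The pairs completing $T$ to a hyperedge form an Erdős–Rényi graph on the other nodes. Let $A_T$ be its adjacency matrix. By Lemma 1(c), all the vectors $\pm A_T^j\mathbf e_i$ are fast. O'Rourke and Touri [13, Corollary 1] proved that, for every $\alpha>0$, with probability $1-O(n^{-\alpha})$ the pair $(A_T,\mathbf e_i)$ satisfies Kalman's condition for every $i\notin T$. A union bound over $T$ and Lemma 2(a) finish the proof. ∎

## IV. Undecidability for Odd Uniform Hypergraphs

*Theorem 2:* Fix an odd $k\ge3$ and $0<\varepsilon<1$.

(a) No algorithm decides whether a given unweighted $k$-uniform hypergraph is strongly controllable from a given set of $k-1$ nodes. This remains true if the rank condition is promised to hold.

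(b) No algorithm distinguishes unweighted $k$-uniform hypergraphs with MCN equal to $k-1$ from those with MCN at least $\max(k,n^{1-\varepsilon})$.

By Matiyasevich's theorem [14], it is undecidable whether an integer polynomial $E$ has an integer zero. We convert $E$ successively into an inequality for paths, a family of symmetric matrices, a gradient control system and a hypergraph. Every construction is effective.

### A. An Inequality for Monotone Paths

For a Lipschitz path $\gamma:[0,1]\to\mathbb R^r$ starting at $0$, define its iterated integrals, indexed by words $w$ over $\{1,\dots,r\}$, by
$$
\sigma_\emptyset=1,\qquad \sigma_{wj}(t)=\int_0^t\sigma_w\,d\gamma_j .
$$
The shuffle identity, which follows from integration by parts, writes $\sigma_w\sigma_{w'}$ as a sum of iterated integrals of length $|w|+|w'|$. A *staircase* is a polygonal path with successive increments $t_1\mathbf e_{j_1},\dots,t_l\mathbf e_{j_l}$, where $t_i\ge0$.

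The next lemma uses a polynomial penalty for the distance to a discrete set, an idea found in Richardson [15] and in Hatami and Norine [16]. Our discrete set is the spectrum of the Legendre operator. Seki [17] proved a related undecidability result for subword counts in finite words.

*Lemma 3:* From $E$ one can compute $r,D\ge1$ and rationals $F_w\in[-1,1]$, $|w|=D$, such that
$$
F(\gamma)=\sum_{|w|=D}F_w\sigma_w(1)
$$
is negative for some staircase if and only if $E$ has an integer zero.

*Proof:* Let $E$ have $s$ variables. Put $\Lambda=\{j(j+1):j=0,1,\dots\}$ and
$$
R(\mu)=E\Big(\frac{\mu_1-\mu_2}2,\dots,\frac{\mu_{2s-1}-\mu_{2s}}2\Big)^2 .
$$
The half differences of elements of $\Lambda$ are exactly the integers. So $R$ vanishes somewhere on $\Lambda^{2s}$ if $E$ has an integer zero, and otherwise $R\ge1$ on $\Lambda^{2s}$. Compute integers $C,d$ such that $B(\mu)=C(1+|\mu|^2)^d$ bounds $|\nabla R|$ on the ball of radius $2|\mu|$ about the origin.

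Let $\mathcal L\varphi=-(t(1-t)\varphi')'$. This operator is symmetric and nonnegative on $C^2[0,1]\subset L^2[0,1]$, with no boundary conditions. The shifted Legendre polynomials form a complete orthogonal system of eigenfunctions, with eigenvalues $\Lambda$. For nonzero $\varphi_1,\dots,\varphi_{2s}\in C^2[0,1]$, define
$$
\mu_i=\frac{\langle\mathcal L\varphi_i,\varphi_i\rangle}{\|\varphi_i\|^2},\qquad
\delta^2=\sum_i\frac{\|(\mathcal L-\mu_i)\varphi_i\|^2}{\|\varphi_i\|^2},\qquad
\Psi=R(\mu)+B(\mu)^2\delta^2-\frac12 .
$$
If $E$ has an integer zero, suitable Legendre polynomials give $\Psi=-1/2$. Otherwise, let $\lambda\in\Lambda^{2s}$ be nearest to $\mu$. Then $|\lambda-\mu|\le|\mu|$, and Parseval's identity gives $|\lambda-\mu|\le\delta$. Hence
$$
\Psi\ge1-B(\mu)\delta+B(\mu)^2\delta^2-\tfrac12\ge\tfrac14 .
$$

Now let $r=16s$. Call a path *normalized* if its coordinates are nondecreasing and $\sum_j\gamma_j(t)=t$. Split the coordinates into $8s$ pairs, and denote the differences within the pairs by $\beta_{i0},\dots,\beta_{i3}$ for $1\le i\le2s$. Set
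$$
\varphi_i(t)=\beta_{i0}(1)+\beta_{i1}(1)t+\beta_{i2}(1)t^2+\int_0^t\!\!\int_0^{\tau}\beta_{i3}(\tau')\,d\tau'\,d\tau .
$$
These functions are $C^2$. Every tuple of polynomials arises in this way after multiplication by a small positive constant, by taking each pair of coordinates to be $t/r\pm\beta/2$. Such a multiplication does not change $\Psi$.

The rational linear combinations of the $\sigma_w(t)$ form an algebra, which is closed under integration against $dt=\sum_jd\gamma_j$. Thus $\|\varphi_i\|^2$, $\langle\mathcal L\varphi_i,\varphi_i\rangle$ and $\|\mathcal L\varphi_i\|^2$ are computable rational polynomials in the $\sigma_w(1)$. Multiply $\Psi$ by a high enough power of $\prod_i\|\varphi_i\|^2$. The result is a polynomial in the $\sigma_w(1)$ that vanishes if some $\varphi_i=0$ and otherwise has the sign of $\Psi$.

Make this polynomial homogeneous in total word length by inserting powers of $\sum_j\sigma_j(1)=1$. Then linearize it by the shuffle identity, and divide by a positive constant to bring the coefficients into $[-1,1]$. This gives $F$, which is negative on some normalized path exactly when $E$ has an integer zero.

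A nonconstant staircase becomes normalized after dilation and reparametrization, and neither changes the sign of $F$. Conversely, every normalized path is a uniform limit of normalized staircases. Iterated integrals are continuous under uniform convergence of paths with a common Lipschitz constant, so the lemma follows. ∎

### B. Symmetric Matrices

Iterated integrals are computed by nilpotent matrices. In an undirected network each coupling comes with its transpose, so we must ensure that the transposes cannot create a negative value.

Let $U$ have the orthonormal basis consisting of *word vectors* $g_w$, $|w|\le D$, of degree $|w|$, and *level vectors* $q_d,q_d'$, $0\le d\le D$, of degree $d$. Write $\bar q_d=q_d+q_d'$. For $1\le j\le r$, let $X_j$ vanish in degree $D$, and in lower degrees let
$$
X_jg_w=g_{wj},\qquad X_jq_d=2q_{d+1},\qquad X_jq'_d=2q'_{d+1}.
$$
Let $H$ multiply each basis vector by its degree. Let $J$ exchange $q_d$ and $q_d'$ and annihilate the word vectors. With $\kappa=\max(2^{D+1},2r^D)$, put
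$$
Y_j=X_j+X_j^\top+\kappa^2J,\qquad h_j(\xi)=\tfrac12\langle\xi,Y_j\xi\rangle .
$$
Each $Y_j$ is symmetric with zero diagonal, and
$$
e^{sH}Y_je^{-sH}=e^sX_j+e^{-s}X_j^\top+\kappa^2J. \tag{3}
$$
Let $\mathcal G$ be the semigroup generated by $e^{tY_j}$, $t\ge0$, and $e^{sH}$, $s\in\mathbb R$. Define
$$
v_0=2^{D+1}g_\emptyset+\bar q_0,\qquad v_D=\bar q_D-\sum_{|w|=D}(1-F_w)g_w,\qquad b_0=v_0+v_D .
$$
Let $\mathcal B$ consist of $b_0$ and all the vectors $q_d$, $q_d'$ and $g_w+\bar q_{|w|}$. It spans $U$.

For $w=j_1\cdots j_D$ we have $\langle v_D,X_{j_D}\cdots X_{j_1}v_0\rangle=2^{D+1}F_w$. Therefore the staircase $\gamma$ with increments $t_i\mathbf e_{j_i}$ satisfies
$$
\langle v_D,e^{t_lX_{j_l}}\cdots e^{t_1X_{j_1}}v_0\rangle=2^{D+1}F(\gamma). \tag{4}
$$

*Lemma 4:* (a) If $E$ has an integer zero, then $\langle b_0,Mb_0\rangle<-1$ for some $M\in\mathcal G$.

(b) Otherwise, there is a closed convex cone $K_U\supset\mathcal B$, invariant under $\mathcal G$, on which all the forms $h_j$ and $\langle b,\cdot\rangle$, $b\in\mathcal B$, are nonnegative.

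*Proof:* (a) As $s\to\infty$, we have $e^{-sH}b_0\to v_0$, and (3) gives $e^{sH}e^{te^{-s}Y_j}e^{-sH}\to e^{tX_j}$. By (4) and Lemma 3, some $\xi\in\mathcal Gb_0$ has $\langle v_D,\xi\rangle<0$. Then
$$
\langle b_0,e^{sH}\xi\rangle=\langle v_0,\xi\rangle+e^{sD}\langle v_D,\xi\rangle\to-\infty .
$$

(b) Let $K_U$ be the closed convex cone generated by $\mathcal G\mathcal B$. For the linear forms, it suffices to prove $\langle b',Mb\rangle\ge0$ for $M\in\mathcal G$ and for $b,b'$ among the homogeneous vectors $v_0$, $v_D$, $q_d$, $q'_d$, $g_w+\bar q_{|w|}$. By (3),
$$
M=e^{sH}\prod_i\exp\big(t_i(\lambda_iX_{j_i}+\lambda_i^{-1}X_{j_i}^\top+\kappa^2J)\big),\qquad t_i\ge0,\ \lambda_i>0 .
$$
Since $b'$ is homogeneous, $e^{sH}$ contributes only a positive factor. Expand the remaining product as a convergent series, with nonnegative coefficients, of products $W$ of the letters $X_j,X_j^\top,J$.

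Each $W$ has nonnegative entries and preserves both the word subspace and the level subspace. Among the listed vectors only $v_D$ can have negative coordinates. Its word part is nonpositive and its level part is nonnegative. So $\langle b',Wb\rangle\ge0$ if neither or both of $b,b'$ equal $v_D$.

Since $\mathcal G$ is closed under transposition, we may now assume $b'=v_D$ and $b\ne v_D$. The cases $b=q_d,q_d'$ are immediate. There remains $b=cg_w+\bar q_{|w|}$, where either $c=1$, or $b=v_0$ and $c=2^{D+1}$.

The vector $Wg_w$ is zero or a word vector. Hence the word part of $\langle v_D,Wb\rangle$ is at least $-2c$, and it vanishes unless $Wg_w$ is a word vector of degree $D$. In that case $W$ contains no $J$, and all intermediate degrees lie in $[0,D]$. If $W$ has length $l$, it follows that $W\bar q_{|w|}=2^l\bar q_D$, and so
$$
\langle v_D,Wb\rangle\ge2^{l+1}-2c .
$$
This bound is nonnegative unless $b=v_0$ and $l=D$. The exceptional $W$ are thus the products of $D$ letters $X_j$. By (4), their total contribution is $2^{D+1}F(\gamma)$ for a staircase with step lengths $t_i\lambda_i$. This is nonnegative by Lemma 3.

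For the quadratic forms, put $\nu_d(\xi)=\sum_{|w|=d}|\langle g_w,\xi\rangle|$, and consider the closed convex cone defined by
$$
\nu_d(\xi)\le\kappa\min(\langle q_d,\xi\rangle,\langle q'_d,\xi\rangle),\qquad0\le d\le D .
$$
It contains $\mathcal B$, and each of $X_j$, $X_j^\top$, $J$ and $e^{sH}$ maps it into itself. Hence it contains $K_U$. On this cone,
$$
h_j(\xi)=\langle\xi,X_j\xi\rangle+\kappa^2\sum_d\langle q_d,\xi\rangle\langle q_d',\xi\rangle\ge-\sum_{d<D}\nu_d\nu_{d+1}+\sum_d\nu_d^2\ge0 .\qquad∎
$$

### C. A Gradient Control System

We now build a system in which certain coordinates can become negative only if the inequality in Lemma 4(a) can be achieved.

Take variables $\zeta=(y,a,\xi)\in\mathbb R^k\times\mathbb R^{k-1}\times U$. For a vector $y$, write $\Sigma y$ and $\Pi y$ for the sum and the product of its coordinates. Let $\mathcal H$ be the list consisting of $h_1,\dots,h_r$ and *two copies* of each of the linear forms
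$$
y_i,\qquad a_l-a_{l'}+2\Sigma y\quad(l\ne l'),\qquad\langle b,\xi\rangle\quad(b\in\mathcal B).
$$
For each $h\in\mathcal H$, introduce $k-\deg h$ new coordinates, called its *multipliers*, and denote their product by $m_h$. Let $m$ be the vector of all multipliers. Introduce also *relays* $\eta\in\mathbb R^{k-1}$. For $z=(\zeta,m,\eta)$, define
$$
\theta(\zeta)=y_1\cdots y_{k-2}\,(y_{k-1}+\langle b_0,\xi\rangle),
$$
$$
P(z)=\Pi y+\frac{\Sigma y\,\Pi a}{k+1}+\sum_{h\in\mathcal H}m_hh(\zeta)+\Sigma m\,\Pi\eta+\Sigma\eta\;\theta(\zeta). \tag{5}
$$
This rational polynomial is homogeneous of degree $k$ and affine in each coordinate. Let $\mathcal S$ be the control system with drift $\nabla P$ and the following input fields:

- the constant field $\mathbf 1_a$, equal to 1 on the coordinates of $a$ and 0 elsewhere;
- the linear field $H\xi$;
- the field $z_i\,\partial/\partial z_i$, for each multiplier or relay $z_i$.

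*Lemma 5:* (a) If $E$ has an integer zero, there is a nonempty open set $O=-O$ such that $0\rightsquigarrow z$ in $\mathcal S$ for all $z\in O$.

(b) Otherwise, there is a closed convex cone $K$, different from the whole space, that no trajectory of $\mathcal S$ leaves.

*Proof:* (a) The following three moves are transitions $\rightsquigarrow$.

*Move 1:* Multiply any multiplier or relay by a positive number, or apply $e^{sH}$ to $\xi$. These are flows of input fields.

*Move 2:* Replace $\eta$ by $\eta+t\theta(\zeta)\mathbf 1$, where $t\ge0$. To do so, scale $\eta$ by a small $\lambda>0$, follow the drift for time $\lambda t$, and scale back. During the drift $\dot\eta_i=\theta(\zeta)+O(\lambda)$, and the other coordinates change by $O(\lambda)$.

*Move 3:* Let $I$ be a nonempty set of nonzero multipliers or relays, with product $c$. Let $P_I$ be the coefficient of $\prod_{i\in I}z_i$ in $P$. Then the coordinates outside $I$ can follow the forward flow of $c\nabla P_I$. To do so, scale the coordinates in $I$ by a large $\lambda$, hold them constant with their own inputs for time $t\lambda^{-|I|}$, and scale back. Meanwhile the other coordinates have velocity $\lambda^{|I|}c\nabla P_I+O(\lambda^{|I|-1})$.

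If $I$ is the set of all relays, then $P_I=\Sigma m$. If $I$ is the set of multipliers of $h$, then $P_I=h$, with one exception. For $k=3$ and $h=h_j$ we have $P_I=h_j+\eta_1\eta_2$. The extra term affects only the relays, and it keeps them positive if both start positive.

By Lemma 1(a), the vector $\nabla P(\mathbf 1_a)=\mathbf 1_y/(k+1)$ is fast. From the origin we therefore reach $y=\mathbf 1$ with all other coordinates zero, where $\theta=1$. Move 2 gives $\eta=\mathbf 1$, and Move 3 for the relays gives $m=\mathbf 1$. Move 3 for $h=\langle b_0,\xi\rangle$ gives $\xi=b_0$. Moves 1 and 3 then give $\xi=Mb_0$, with $M$ as in Lemma 4(a). At this state $\theta<0$, and all multipliers and relays are positive.

We can now send $\eta$ to any vector $\eta^*$: scale it to the positive vector $\eta^*+t\mathbf 1$, with $t$ large, and subtract $t\mathbf 1$ by Move 2. Choose $\eta^*$ with $\Pi\eta^*<0$. In the same way, Move 1 and Move 3 for the relays send $m$ to any vector $m^*$. Choose $m^*$ so that the two copies of each linear form have products $m_h$ of opposite signs.

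Move 3 now translates $\zeta$ in both directions along the gradient of each linear form in $\mathcal H$, leaving $m$ and $\eta$ unchanged. These gradients and $\mathbf 1_a$ span the $\zeta$-space. Thus $0\rightsquigarrow z$ throughout the open set $O$ defined by the stated sign conditions on $\eta^*$ and $m^*$. Each product in those conditions has $k-1$ factors, an even number, so $O=-O$.

(b) Let
$$
K_0=\{(y,a):y_i\ge a_l-a_{l'}\text{ for all }i,l,l'\},\qquad K=K_0\times K_U\times\{m\ge0,\ \eta\ge0\}.
$$
Taking $l=l'$ shows that $y\ge0$ on $K_0$. By Nagumo's invariance theorem [18], it suffices to show that the drift and both signs of every input field lie in the tangent cone of $K$ at each point of $K$. This tangent cone is convex and contains $K$, so we can treat the terms separately.

The flows of the input fields preserve $K$ in both directions. The forms in $\mathcal H$ and the function $\theta$ are nonnegative on $K$. Hence the $m$- and $\eta$-components of $\nabla P$ are nonnegative. The $\zeta$-gradient of the last three terms of (5) is a nonnegative combination of the fields $Y_j\xi$ and of gradients of linear forms in $\mathcal H$. The former lie in the tangent cone by Lemma 4(b), and the latter belong to $K_0\times K_U$.

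It remains to check that the gradient of the first two terms of (5) lies in the tangent cone of the polyhedral cone $K_0$. Suppose that a constraint is active, say $y_i=a_l-a_{l'}=\rho$. Then $\rho=\min y=\max a-\min a$. Put $\bar y=\max y$.

A product of an even number $c$ of coordinates of $a$ is at least $-\rho^c$. Indeed, it is nonnegative unless $a$ has coordinates of both signs, and in that case every $|a_j|\le\rho$. Since $k-1$ and $k-3$ are even, we obtain
$$
\dot y_i=\prod_{j\ne i}y_j+\frac{\Pi a}{k+1}\ge\bar y\rho^{k-2}-\frac{\rho^{k-1}}{k+1}\ge\frac{k}{k+1}\bar y\rho^{k-2},
$$
and, for $l\ne l'$,
$$
\dot a_l-\dot a_{l'}=-\frac{\rho\,\Sigma y}{k+1}\prod_{j\ne l,l'}a_j\le\frac{k}{k+1}\bar y\rho^{k-2}.
$$
Thus $\dot y_i\ge\dot a_l-\dot a_{l'}$ at every active constraint, including those with $l=l'$. ∎

### D. Realization by an Unweighted Hypergraph

*Lemma 6:* From $E$ one can compute an unweighted $k$-uniform hypergraph $\mathsf G_0$ and a node set $S_0$ with the following properties.

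(a) If $E$ has an integer zero, then $\mathsf G_0$ is strongly controllable from $S_0$.

(b) Otherwise, the state of the nodes outside $S_0$, started at zero, stays in a fixed proper subset of its state space, whatever continuous functions the nodes of $S_0$ follow.

*Proof:* Multiply $P$ by a positive integer so that its coefficients are integers. This only rescales time. Choose an integer $L$ larger than $2D$ and than the absolute value of every coefficient. Replace each coordinate $z_i$ by the nodes $(i,\alpha)$, $\alpha\in\mathbb Z/2L\mathbb Z$, and define a surjective linear map by
$$
\pi(x)_i=\sum_\alpha(-1)^\alpha x_{i,\alpha}.
$$

For each monomial $cz_{i_1}\cdots z_{i_k}$ of $P$, choose $\Gamma\subset\mathbb Z/2L\mathbb Z$ with $\sum_{\alpha\in\Gamma}(-1)^\alpha=c$. Add the hyperedges
$$
\{(i_1,\alpha_1),\dots,(i_k,\alpha_k)\},\qquad\alpha_1+\dots+\alpha_k\in\Gamma .
$$
Let $\hat P$ be the sum of the monomials of all these hyperedges. For fixed $\alpha_2,\dots,\alpha_k$, the sum of $(-1)^{\alpha_1}$ over the admissible $\alpha_1$ is $c(-1)^{\alpha_2+\dots+\alpha_k}$. The same holds in each position, so
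$$
\pi\nabla\hat P(x)=\nabla P(\pi x).
$$

Next we list forms $Q$ that will supply the inputs.

- For $\mathbf 1_a$, take $Q=\sum_ix_{i,0}$, summed over the coordinates $i$ of $a$. Then $\pi\nabla Q=\mathbf 1_a$.
- Every other input field of $\mathcal S$ has the form $\sum_id_iz_i\,\partial/\partial z_i$, with integers $0\le d_i\le D$. Take $Q=\sum_i\sum_{l=1}^{d_i}\sum_\alpha x_{i,\alpha}x_{i,\alpha+2l-1}$. Then $\pi\nabla Q(x)$ is $-2$ times that field at $\pi x$.
- Take also all the forms $Q=x_{i,\alpha}+x_{i,\alpha+1}$. Their gradients span $\ker\pi$.

Since $L>2D$, each $Q$ is a sum of distinct square-free monomials. Give each $Q$ its own set $T_Q$ of $k-\deg Q$ new nodes. For each monomial of $Q$, add the hyperedge formed by $T_Q$ and the nodes of that monomial. This defines $\mathsf G_0$, and we put $S_0=\bigcup_QT_Q$. The nodes outside $S_0$ obey
$$
\dot x=\nabla\hat P(x)+\sum_Qu_Q\nabla Q(x), \tag{6}
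$$
where $u_Q$ is the product of the states of the nodes in $T_Q$. The map $\pi$ sends solutions of (6) to trajectories of $\mathcal S$. So (b) holds with the set $\pi^{-1}(K)$.

For (a), let $\pi x^*\in O$. Take a short trajectory of $\mathcal S$ from $0$ that ends near $\pi x^*$. Lift it through $\pi$ to a piecewise $C^1$ curve from $0$ that ends near $x^*$. Because the last group of forms spans $\ker\pi$, this curve solves (6) for some piecewise continuous functions $u_Q$.

Approximate each $u_Q$ in $L^1$, with a uniform bound, by a product of $|T_Q|$ smooth functions that start at zero and have any prescribed final values. The inputs at $T_Q$ can make these nodes follow those functions. By continuous dependence, $0\rightsquigarrow x$ for every $x\in\pi^{-1}(O)\times\mathbb R^{S_0}$. This set is nonempty, open and symmetric about the origin, so Lemma 2(b) applies. ∎

*Proof of Theorem 2:* Take $N\ge k$ disjoint copies of $\mathsf G_0$, and list the nodes of all copies of $S_0$ as $s_1,\dots,s_l$. Add a hyperchain on new nodes $c_1,\dots,c_{k+l}$, together with the hyperedges
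$$
\{c_1,\dots,c_{k-2},c_{k+j},s_j\},\qquad1\le j\le l .
$$
Call the result $\mathsf G$, and let $S=\{c_1,\dots,c_{k-1}\}$.

Sets of $k-1$ consecutive chain nodes lie only in chain hyperedges, so forcing makes every chain node free. The set $\{c_1,\dots,c_{k-2},c_{k+j}\}$ lies in exactly one hyperedge, so it forces $s_j$. By Lemma 1(b), we may add inputs at all chain nodes and all $s_j$ without changing $\rightsquigarrow$. These inputs can cancel the effect of the added hyperedges. What remains is $N$ independent copies of $(\mathsf G_0,S_0)$ and directly controlled chain nodes.

If $E$ has an integer zero, Lemmas 6(a) and 2(a) show that $\mathsf G$ is strongly controllable from $S$. Its MCN is then $k-1$, since $f$ vanishes on $\mathscr C_0$ for any smaller control set.

If $E$ has no integer zero, consider any control set with fewer than $N$ nodes, such as $S$. It misses some copy of $\mathsf G_0$. In that copy the nodes outside $S_0$ still obey (6), so Lemma 6(b) rules out controllability. Thus the MCN is at least $N$.

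This proves the first assertion of (a). The rank condition is decidable and necessary, so an algorithm valid under that promise would give an algorithm in general.

For (b), we may decrease $\varepsilon$ and assume it rational. If $\mathsf G_0$ has $n_0$ nodes, then $\mathsf G$ has $n\le2Nn_0+k$ nodes. So we can compute an $N\ge k$ with $N\ge n^{1-\varepsilon}$. ∎

## V. Examples

Both examples are unweighted and 3-uniform, have five hyperedges, and use $S=\{1,2,3\}$.

### A. An Unpaired Hypergraph

Take the hyperedges $\{1,2,4\}$, $\{1,2,5\}$, $\{1,3,6\}$, $\{1,3,7\}$ and $\{4,6,8\}$. The forcing rule cannot start from $S$. However, the hypergraph is 3-partite, with parts $\{1,8\}$, $\{2,6,7\}$ and $\{3,4,5\}$. The recursion in Definition 2 yields $\mathbf e_4+\mathbf e_5$ and $\mathbf e_6+\mathbf e_7$, then $\mathbf e_8$, and then $\mathbf e_4$ and $\mathbf e_6$. By Corollary 1(e), the system is strongly controllable.

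### B. A Single Paired Hyperedge

Take the hyperedges $\{1,2,4\}$, $\{1,2,5\}$, $\{1,3,4\}$, $\{1,3,6\}$ and $\{4,5,6\}$. Every stable coloring gives nodes 4, 5 and 6 the same color, so the last hyperedge is paired. The rank condition holds, because $\mathscr C$ contains $\mathbf e_4+\mathbf e_5$, $\mathbf e_4+\mathbf e_6$ and $f(\mathbf e_4+\mathbf e_5)=\mathbf e_6$. Yet $z=x_5+x_6-x_4$ satisfies
$$
\dot z=x_5^2+x_5x_6+x_6^2-(x_5+x_6)z ,
$$
so no trajectory leaves the half-space $z\ge0$. One paired hyperedge is therefore enough for the conclusion of Theorem 1 to fail.

## VI. Discussion

Theorem 2 implies that, for every odd $k\ge3$, infinitely many pairs $(\mathsf G,S)$ satisfy the rank condition without being strongly controllable. The obstruction in its proof is an invariant cone, which does not depend on the time allowed. The theorem therefore also holds for controllability with a free final time.

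Being unpaired is a sufficient hypothesis for the rank condition to be exact, and we do not claim that it is necessary. The number of nodes in Theorem 2 is unbounded, and its hypergraphs are highly structured. Proposition 2 shows that dense random hypergraphs behave much more simply. We have not determined which odd uniform hypergraphs can be made controllable from a given node set by a suitable choice of weights.

## VII. Conclusion

The rank condition of [1] characterizes strong controllability for all unpaired hypergraphs and control sets, a class that includes every even uniform hypergraph and several large odd uniform families. Over all unweighted $k$-uniform hypergraphs with $k\ge2$, strong controllability is decidable exactly when $k$ is even, and the MCN is computable exactly when $k$ is even. Natural next questions are whether bounded node degree or a bounded number of paired hyperedges restores decidability.
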